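\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{Approximating Shannon-Type Outer Bounds for Storage Problems Is PSPACE-Complete, with an Application to Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Computer-aided converse proofs rest on a linear program (LP) with exponentially many Shannon-type inequalities. Chen and Tian proposed to keep only a small, well-chosen subset of them, and to accept a bound that may be weaker. We study what can be gained, in the worst case, by accepting an approximate bound. We consider storage problems, which are given by functional dependencies and rate constraints for a message of unit size. They include the regenerating code LP and the polymatroid bound of database theory. We show that the LP bound of any storage problem can be approximated within a factor $1+\varepsilon$ using memory polynomial in the problem description and $1/\varepsilon$. We then show that approximating it within any fixed factor larger than one is PSPACE-complete. Without any complexity assumption, we also show that for every fixed factor there are storage problems on $N$ random variables for which a subset of the basic inequalities must have size $2^{N^{\Omega(1)}}$ to come within that factor of the LP bound. As an application, approximating the LP bound of index coding within any fixed factor is PSPACE-complete, when messages may have different lengths and several receivers.
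\end{abstract}

\section{Introduction}

Many converse theorems in information theory are nonnegative combinations of inequalities of the form $I(A;B|C)\geq0$. Yeung \cite{Yeung} observed that the search for the best combination is a linear program (LP), and Tian \cite{Tian433} used this LP to settle the $(4,3,3)$ regenerating code problem. For a system with $N$ random variables the LP has $2^N-1$ unknowns, so it soon becomes too large even to store.

Chen and Tian \cite{ChenTian} noticed that the proofs found in practice use very few of the available inequalities. They recast the LP as a search for a good subset of $\kappa$ inequalities. Every subset gives a valid bound at a small memory cost, and the hope is that some small subset gives a strong one. Their search improved the outer bound for $(6,5,5)$ regenerating codes. That case has since been solved \cite{Tian655}, as have all cases with $k=d$ \cite{TianAll}. The method itself raises questions that reach beyond regenerating codes. Can a bound close to the LP bound always be obtained with little memory? Can it be obtained quickly? Does a small subset that proves such a bound always exist?

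In this work we answer these questions for \emph{storage problems}, whose problem-specific constraints are functional dependencies and rate constraints for a unit-size message. Polynomial memory always suffices, even for inverse polynomial relative error. On the other hand, approximating the LP bound within any fixed factor is PSPACE-complete, so it cannot be done in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$. The answer to the third question is negative without any assumption. Coming within a prescribed constant factor can require $\kappa\geq 2^{N^{\Omega(1)}}$, and all subsets of polynomial size can lose a factor $N^{\Omega(1/\log\log N)}$. This holds however the subset is chosen, so side information such as an optimal code does not help. The hard instances are built for the purpose and are not regenerating code problems. The complexity results concern the LP bound and not the true capacity.

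The closest earlier work is in database theory, where the same LP gives the polymatroid bound on the output size of a query \cite{ANS}. Im et al.\ \cite{Im} asked whether this bound is computable in polynomial time. They solved special cases, and proved NP-hardness when polymatroids are replaced by coverage functions. Hannula \cite{Hannula} proved coNP-completeness of validity over that smaller cone. Validity over all entropy functions was recently shown to be undecidable \cite{Und1,Und2}, and hardness of approximation is known for restricted classes of network codes \cite{LS}. These hardness results do not apply to the Shannon LP. Regarding the number of inequalities, Jing et al.\ \cite{Jing} determined those needed to describe the whole feasible cone of the $(n,n-1,n-1)$ repair problem. Long derivations are known to be necessary for semigraphoid inference \cite{Matus} and for refuting submodular extendability \cite{SV}. All three concern exact statements and not approximate bounds.

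Our proofs use several known ideas. The algorithm is the multiplicative weights method \cite{PST}, run in small space in the spirit of \cite{Ito}. The hardness proof combines interactive proofs \cite{LFKN,Shamir,Shen} with probabilistically checkable proofs, as was done for other problems in \cite{CFLS}, and it uses the halving algorithm \cite{Littlestone}. Hiding an arbitrary table inside a submodular function goes back to Csirmaz \cite{Csirmaz} and to Balcan and Harvey \cite{BH}. Amplification by products follows Blasiak, Kleinberg and Lubetzky \cite{BKL}. The main difficulty is that a step-by-step simulation of a long computation loses accuracy at every step. We avoid this by reducing the computation to one inequality between two averages, which a storage problem can enforce with only two error terms.

\section{The Entropy Linear Program Framework and the Main Results}
\label{sec:framework}

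Let $\cV$ be a set of $N$ variables. The unknowns of the LP are the values $h(S)$, $S\subseteq\cV$, with $h(\emptyset)=0$. We write unions by juxtaposition and put $h(Q|P)=h(PQ)-h(P)$. The generic constraints (I) are the \emph{basic inequalities}
\begin{align}
h(AC)+h(BC)\geq h(ABC)+h(C),\qquad A,B,C\subseteq\cV. \label{eq:basic}
\end{align}
They include the elemental inequalities used in \cite{ChenTian}. Together they say that $h$ is monotone and submodular, i.e., a \emph{polymatroid}.

A \emph{storage problem} has rates $\alpha_1,\ldots,\alpha_s\geq0$ and takes the form
\begin{align*}
\text{minimize: }&\ \eta_1\alpha_1+\cdots+\eta_s\alpha_s\\
\text{subject to: }&\ \text{(I) the basic inequalities},\\
&\ \text{(II) } h(\cV)\geq1,\qquad h(Q_e|P_e)\leq c_e\,\alpha_{j(e)}\quad(e=1,\ldots,m).
\end{align*}
The input lists the variables, the rational weights $\eta_j>0$, and the constraints (II), with rational $c_e\geq0$. A constraint with $c_e=0$ is a \emph{dependency}, written $P_e\to Q_e$. A constraint with $P_e=\emptyset$ and $c_e>0$ is a \emph{capacity}. As in \cite{ChenTian}, $P^*(\mathrm{I}_p\&\mathrm{II})$ is the optimal value when only a subset $\mathrm{I}_p$ of (I) is imposed. We abbreviate $P^*=P^*(\mathrm{I}\&\mathrm{II})$, which is $\infty$ for an infeasible problem.

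Replacing a polymatroid $h$ by $\min(h,1)$ increases no conditional value. A requirement $h(Q)\geq1$ can therefore be replaced by $Q\to\cV$, so the regenerating code LP is a storage problem. A problem is \emph{single-rate} if its objective is one rate $\alpha$ and its $m$ constraints are all dependencies or capacities. For such a problem, call a polymatroid \emph{admissible} if it satisfies these $m$ constraints with $\alpha=1$. By scaling, $1/P^*$ is the supremum of $h(\cV)$ over admissible $h$. This is the polymatroid bound, in logarithmic form, under cardinality constraints and functional dependencies.

In the following statements the threshold $1$ is no restriction, since the objective can be rescaled.

\begin{theorem}\label{thm:space}
There is an algorithm that, given a storage problem and a rational $\rho>1$, outputs one of the statements ``$P^*>1$'' and ``$P^*<\rho$'', and its output is always true. It uses space polynomial in the input length and $1/(\rho-1)$.
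\end{theorem}

\begin{theorem}\label{thm:hard}
For every fixed $\rho>1$, distinguishing storage problems with $P^*\geq\rho$ from those with $P^*\leq1$ is PSPACE-complete, even for single-rate problems. For every fixed $\varepsilon\in(0,1)$, the same task with $\rho=2^{(\log N)^{1-\varepsilon}}$ is PSPACE-hard under quasi-polynomial time reductions.
\end{theorem}

\begin{theorem}\label{thm:kappa}
There is a constant $c>0$ such that, for all integers $n\geq2$ and $k\geq1$, one can construct in time $n^{O(k)}$ a single-rate problem with $N\leq n^{O(k)}$ variables for which
\[
P^*(\mathrm{I}\&\mathrm{II})\geq2^{ck}\qquad\text{and}\qquad\max_{\mathrm{I}_p\subseteq\mathrm{I}:\,|\mathrm{I}_p|\leq2^n}P^*(\mathrm{I}_p\&\mathrm{II})\leq1 .
\]
\end{theorem}

Taking $k$ constant gives the bound $\kappa\geq2^{N^{\Omega(1)}}$, with an exponent that depends on the desired factor. Taking $k=\lceil\sqrt n\rceil$ shows that a superpolynomial number of inequalities can still lose a factor $N^{\Omega(1/\log\log N)}$.

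We use two standard facts without further mention. If $h$ is a polymatroid and the $A_j$ are sets of variables, then $J\mapsto h(A_J)$ is a polymatroid, where $A_J=\bigcup_{j\in J}A_j$. If $\Phi(S,R)$ is jointly submodular in two set arguments, then $\min_R\Phi(S,R)$ is submodular in $S$.

\section{An Iterative Procedure with Polynomial Memory}

In this section we prove Theorem \ref{thm:space}. The procedure keeps all the inequalities and reweights them in each iteration. The weights are recomputed whenever they are needed, and are never stored together.

Assume $m\geq1$, and put $\varepsilon=\min(1,\rho-1)/4$ and $\zeta=\varepsilon/(2mN^2)$. We go through all rate vectors of cost at most $1+\varepsilon$ in which each $\eta_j\alpha_j$ is a multiple of $\varepsilon/s$. If $P^*\leq1$, rounding up shows that one of them is feasible. It therefore suffices, for each such vector, either to show that it is infeasible or to show that $P^*<\rho$.

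\subsection{Reweighting the Inequalities}

If the rate vector is feasible, truncation at $1$ gives a function $x:2^{\cV}\to[0,1]$ with $x(\emptyset)=0$ such that
\[
x(S)\leq x(Su),\quad x(Suv)+x(S)\leq x(Su)+x(Sv),\quad x(\cV)\geq1,\quad x(Q_e|P_e)\leq\min(1,c_e\alpha_{j(e)})
\]
for all $S$, all distinct $u,v\notin S$, and all $e$. Write these constraints as $\ell_j(x)\leq0$, $j=1,\ldots,\Gamma$. On the box of $[0,1]$-valued functions with $x(\emptyset)=0$ we have $|\ell_j|\leq2$.

Let $\xi=\zeta/5$ and $R=\lceil\xi^{-2}\rceil\lceil\log_2\Gamma\rceil$. For $t=1,\ldots,R$ define
\[
p^t_j=\prod_{t'<t}\bigl(1+\xi\ell_j(x^{t'})\bigr).
\]
Let $x^t$ minimize $\sum_jp_j^t\ell_j(x)$ over the box: for $S\neq\emptyset$, set $x^t(S)=1$ if the coefficient of $x(S)$ is negative, and $x^t(S)=0$ otherwise. If one of these minima is positive, the rate vector is infeasible. Otherwise $\sum_jp_j^t$ never increases, so $p_j^{R+1}\leq\Gamma$ for every $j$. Since $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$, the average $\bar x$ of the iterates satisfies
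\begin{align}
\ell_j(\bar x)\leq4\xi+\frac{\ln\Gamma}{\xi R}\leq\zeta\qquad\text{for all }j. \label{eq:near}
\end{align}

A bit $x^t(S)$ is computed by looping over $j$ and calling the same routine for the required bits of earlier iterates. The summands have a common denominator of polynomial length, so each call needs polynomial space. The recursion depth is at most $R$. The sign of each minimum is computed in the same way.

\subsection{Repairing a Nearly Feasible Solution}

It remains to show that (\ref{eq:near}) implies $P^*<\rho$. Put $h(S)=\bar x(S)+\zeta\sum_{i=0}^{|S|-1}(N-i)$. The added term has increments at least $\zeta$ and second differences $-\zeta$. Hence $h$ is a polymatroid with $h(\cV)\geq1$, and it violates each of the $m$ constraints by at most $2\zeta N^2$.

Suppose $h(Q|P)$ exceeds its bound by $y>0$. Replace $h$ by
\[
h'(S)=\min\{h(S),\ h(SQ)-y\}.
\]
This function is monotone, and it is submodular by partial minimization. Also $h'(\emptyset)=0$, because $y\leq h(Q|P)\leq h(Q)$. The difference $h(S)-h'(S)=\max\{0,y-h(Q|S)\}$ is nondecreasing in $S$, so no conditional value increases. This difference is $0$ at $P$, and $y$ at $PQ$ and at $\cV$. The constraint is thus repaired, and $h(\cV)$ drops by $y$.

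After at most $m$ repairs all $m$ constraints hold, and $h(\cV)\geq1-\varepsilon$. Rescaling gives $P^*\leq(1+\varepsilon)/(1-\varepsilon)<\rho$. This proves Theorem \ref{thm:space}.

\section{The Construction of Hard Storage Problems}

In this section we prove Theorems \ref{thm:hard} and \ref{thm:kappa}. We first express PSPACE as a prediction game and encode its transcripts robustly. We then turn the game into a storage problem with a constant gap, and finally amplify the gap.

\subsection{A Prediction Game}

A \emph{game} has $T$ steps. In step $i$ a prover sends a binary string $u_i$ of a fixed length and then receives a bit $r_i$. A given Boolean circuit accepts or rejects the \emph{transcript} $\tau=(u_1,r_1,\ldots,u_T,r_T)$. The game is \emph{winning} if the prover has a strategy that leads to acceptance for every sequence of bits. A \emph{predictor} is an arbitrary function that guesses $r_i$ from $(u_1,r_1,\ldots,u_i)$. The game is \emph{predictable} if some predictor makes at most $T/4$ mistakes on every accepted transcript.

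\begin{lemma}\label{lem:game}
A quantified Boolean formula can be converted in polynomial time into a game that is winning if the formula is true and predictable if it is false.
\end{lemma}

\begin{proof}
The arithmetization of Shamir and Shen \cite{Shamir,Shen} gives polynomials $F_0,\ldots,F_q$ over $\mathbb F_2$ of total degree at most $d$, where $q,d\geq1$ are polynomially bounded, with the following properties. The polynomial $F_0$ is the constant truth value of the formula. The polynomial $F_q$ can be evaluated in polynomial time over extension fields. For $1\leq j\leq q$,
\begin{align}
F_{j-1}(x)=\Phi_j\bigl(x,F_j(x^0),F_j(x^1)\bigr). \label{eq:shen}
\end{align}
Here $x^0,x^1$ arise from $x$ by setting a known coordinate $x_{i(j)}$ to $0$ and to $1$. The function $\Phi_j(x,y,z)$ is a known one of $yz$, $1-(1-y)(1-z)$ and $(1-x_{i(j)})y+x_{i(j)}z$.

Let $R=8q$ and $\nu=8\lceil\log_2(2Rd)\rceil$, and work over the field $\mathbb F$ of size $2^\nu$. The game has $R$ stages of $\nu$ steps each. For each level $j$ we keep a list of claims of the form ``$F_j(x)=y$''. Initially the only claim is ``$F_0(0)=1$''. Unlike in the usual protocol, \emph{no claim is ever discarded}.

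At the start of a stage, consider each $j\in\{1,\ldots,q\}$ for which level $j-1$ has a claim. Interpolate, at fixed distinct parameters, a curve $\Gamma_j$ of degree less than $2R$ through the points $x^0,x^1$ of all claims at level $j-1$. In the first step of the stage the prover sends, for each such $j$, a univariate polynomial $G_j$ of degree at most $2Rd$, which is supposed to be $F_j\circ\Gamma_j$. The other strings of the stage are ignored. The circuit checks every claim at level $j-1$ by (\ref{eq:shen}), using the values of $G_j$ in place of those of $F_j$. The $\nu$ bits of the stage form an element $z\in\mathbb F$, and the claim ``$F_j(\Gamma_j(z))=G_j(z)$'' is added at level $j$. No list ever has more than $R$ claims. At the end the circuit checks all claims at level $q$ directly, and it accepts if every check has passed.

If the formula is true, the honest prover always wins. Suppose it is false, and consider an accepted transcript. At the start of a stage, let $j-1$ be the highest level with a false claim. Then $j\leq q$, and $G_j\neq F_j\circ\Gamma_j$ because $G_j$ passes the check of a false claim. The set $\mathcal Z$ on which these two polynomials agree has at most $2Rd$ elements, and it is determined before the first bit of the stage. If $z\notin\mathcal Z$, the highest level with a false claim rises. This happens in fewer than $q$ stages.

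The predictor takes a majority vote among the elements of $\mathcal Z$ that agree with the bits of the stage seen so far, and guesses arbitrarily when this is undefined. If $z\in\mathcal Z$, each mistake at least halves the number of voters, so the stage has at most $\log_2(2Rd)\leq\nu/8$ mistakes. The total is at most $q\nu+R\nu/8=T/4$.
\end{proof}

\subsection{Encoding the Transcripts}

We use two known results. First, there is a rational constant $\delta\in(0,1)$ such that, for every message length, a binary linear code of relative distance at least $\delta$ can be constructed in polynomial time \cite{Justesen}. The second is the existence of PCPs of proximity \cite{BGHSV,Dinur}, in the following form. For every constant $\beta>0$ there are a rational constant $\varepsilon_0\in(0,\beta]$ and a polynomial time map from Boolean circuits to CNF formulas, with at most three literals per clause, on the inputs of the circuit and auxiliary variables, such that:
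\begin{itemize}
\item every accepted input extends to a satisfying assignment;
\item if an assignment violates less than a fraction $\varepsilon_0$ of the clauses, then its input part is within relative Hamming distance $\beta$ of an accepted input.
\end{itemize}
We fix $\beta=\delta/96$ and the absolute constants
\[
\theta=\delta^2\varepsilon_0/32,\qquad\gamma=\theta/4 .
\]

Given a game, take such a code for its transcripts, with length $L\geq2/\delta$. Encode $\tau$ by $T$ blocks of $L$ bits, where block $i$ is the codeword of $\tau$ with everything after $r_i$ replaced by zeros. A circuit of polynomial size recognizes the encodings of accepted transcripts, since $\tau$ can be recovered from the last block. Let $\varphi$ be the formula for this circuit, and let $\mu$ be its number of clauses. We discard auxiliary variables that occur in no clause.

Let $\Lambda$ be the set of all literals of the input and auxiliary variables, and $\Lambda_i$ the set of the $2L$ literals of block $i$. For $J\subseteq\Lambda$ put $J_i=J\cap\Lambda_i$. We identify an assignment with its set of true literals, so block $i$ of the encoding is a set $E_i(\tau)\subseteq\Lambda_i$ of size $L$. It depends only on $(u_1,r_1,\ldots,u_i,r_i)$, and it determines this prefix. Two different sets of this form have symmetric difference of size at least $2\delta L$. By linearity, changing $r_i$ flips a fixed set of positions in block $i$. Let $\sigma$ be the involution of $\Lambda$ that negates the literals at these positions, in all blocks. Then changing $r_i$ replaces $E_i(\tau)$ by $\sigma E_i(\tau)$.

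Give each Boolean variable $x$ the weight
\[
w_x=\frac{\text{number of clauses containing $x$ or $\bar x$}}{\mu}+\frac{\mathbf 1[x\text{ is an input}]}{TL}.
\]
The total weight $W=\sum_xw_x$ lies in $[1,4]$. Both literals of $x$ also get weight $w_x$, and $w(J)$ is the total weight of the literals in $J$. The \emph{tests} are the following sets $C$ of literals: each clause, with weight $w_C=1/\mu$, and each pair $\{x,\bar x\}$, with weight $w_C=2w_x$. Call $x$ \emph{defective} in $J$ if $J$ contains both or neither of its literals. The \emph{penalty} of $J$ is
\begin{align}
p(J)=\sum_{C:\,C\cap J=\emptyset}w_C+w(J)-W
=\frac{\text{number of clauses disjoint from }J}{\mu}+\sum_{x\text{ defective}}w_x. \label{eq:pen}
\end{align}

Next we record the mistakes of a predictor in a smooth function. Let $\psi(t)=\bigl(\max\{0,1-2t/(\delta L)\}\bigr)^2$. For $J\subseteq\Lambda_i$ put
\[
\chi_i(J)=\sum_E\psi(|J\triangle E|),
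\]
where $E$ runs over the distinct sets $E_i(\tau)$ such that the predictor errs at step $i$ of $\tau$. Here $\tau$ need not be accepted. A summand is nonzero only at distance less than $\delta L/2$ from $E$. Since $\delta L+2\leq2\delta L$, at most one summand is nonzero anywhere on four sets $J,J\lambda,J\lambda',J\lambda\lambda'$, where $\lambda\neq\lambda'$ lie in $\Lambda_i\setminus J$. On $[0,\infty)$ we have $|\psi'|\leq4/(\delta L)$, and $\psi'$ has Lipschitz constant $8/(\delta L)^2$. Therefore $0\leq\chi_i\leq1$, $\chi_i(\emptyset)=\chi_i(\Lambda_i)=0$, and
\begin{align}
|\chi_i(J\lambda)-\chi_i(J)|\leq\frac4{\delta L},\qquad
|\chi_i(J\lambda\lambda')-\chi_i(J\lambda)-\chi_i(J\lambda')+\chi_i(J)|\leq\frac8{(\delta L)^2}. \label{eq:smooth}
\end{align}
We say that $J\subseteq\Lambda$ is \emph{good} for the predictor if
\begin{align}
\theta\Delta(J)+p(J)\geq\gamma,\qquad\text{where }\ \Delta(J)=\frac1T\sum_{i=1}^T\bigl(\chi_i(\sigma J_i)-\chi_i(J_i)\bigr). \label{eq:good}
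\end{align}

\begin{lemma}\label{lem:good}
If $p(J)\geq\varepsilon_0$, and in particular if $J=\Lambda$, then $J$ is good for every predictor. Otherwise there is an accepted transcript $\tau(J)$ such that $J$ is good for every predictor that makes at most $T/4$ mistakes on $\tau(J)$.
\end{lemma}

\begin{proof}
The first claim follows from $\Delta\geq-1$, $\varepsilon_0-\theta\geq\gamma$ and $p(\Lambda)=W$.

Let $p(J)<\varepsilon_0$. Turn $J$ into an assignment by adding or deleting one literal for each defective variable. A violated clause is disjoint from $J$ or involves a defective variable. By (\ref{eq:pen}), the fraction of violated clauses is at most $p(J)$. The input part is thus within relative distance $\beta$ of the encoding of an accepted transcript $\tau=\tau(J)$. At most $TL\,p(J)$ inputs are defective, so
\[
\sum_i|J_i\triangle E_i(\tau)|\leq(\varepsilon_0+2\beta)TL\leq\delta TL/32 .
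\]
The quantity $\chi_i(\sigma E_i(\tau))-\chi_i(E_i(\tau))$ is $1$ if the guess at step $i$ is right and $-1$ if it is wrong. Its average over $i$ is at least $1/2$. By (\ref{eq:smooth}),
\[
\Delta(J)\geq\frac12-\frac{8}{\delta LT}\cdot\frac{\delta TL}{32}=\frac14 .
\]
Since $p(J)\geq0$, this gives (\ref{eq:good}).
\end{proof}

\subsection{The Basic Storage Problem}
\label{sec:basic}

The variables of the problem are:
\begin{itemize}
\item for each step $i$, the group $\cX_i=\{X_\lambda:\lambda\in\Lambda_i\}\cup\{Z_i\}$;
\item $Y_\lambda$, $V_\lambda$ and $M_\lambda$ for each $\lambda\in\Lambda$, and $U_C$ for each test $C$;
\item four further variables $U_0$, $M_0$, $K_1$, $K_2$. We call $K_1$ and $K_2$ the \emph{keys}.
\end{itemize}
Define the following sets, in which $X_\lambda$ and $X_{\sigma\lambda}$ are omitted when $\lambda$ is an auxiliary literal:
\begin{align*}
A_\lambda&=\{X_\lambda,Y_\lambda\},& A_0&=\{\text{all }Z_i,\ \text{all }Y_\lambda\},\\
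B_\lambda&=\{X_{\sigma\lambda},V_\lambda\}\cup\{U_C:\lambda\in C\},& B_0&=\{\text{all }Z_i,\ \text{all }U_C,\ U_0\}.
\end{align*}
Let $\cA$, $\cB$ and $\cM$ collect all the $A_j$, all the $B_j$ and all the $M_j$, respectively, for $j\in\Lambda\cup\{0\}$. The dependencies are, for all $\lambda\in\Lambda$,
\begin{align}
K_1A_\lambda&\to M_\lambda,& K_1M_0&\to A_0,& K_1\cA&\to\cV, \label{eq:fd1}\\
K_2M_\lambda&\to B_\lambda,& K_2B_0&\to M_0,& K_2\cM&\to\cV. \label{eq:fd2}
\end{align}
Put $a=\varepsilon_0+2W$, $b=\varepsilon_0+1+7W-\gamma$ and $D=2a+3b\leq108$. The capacities, written for $\alpha=1$, are
\begin{gather}
h(\cX_i)\leq\varepsilon_0/T,\qquad h(Y_\lambda)\leq w_\lambda,\qquad h(K_1)\leq D-a, \label{eq:cap1}\\
h(\cM)\leq b,\qquad h(K_2)\leq D-b,\qquad h(U_0)\leq W-\gamma. \label{eq:cap2}
\end{gather}
The problem is computed from the game in polynomial time, and it does not depend on any predictor. If $h(\cV)$ is close to $D$, then $K_1$ is nearly independent of $\cA$, and $K_2$ of $\cM$. The keys then act like one-time pads, and force $h(A_0|A_J)\lesssim h(M_0|M_J)\lesssim h(B_0|B_J)$ for all $J$ at once.

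\begin{lemma}\label{lem:sound}
If the game is winning, then every admissible polymatroid has $h(\cV)\leq D-\gamma/2$.
\end{lemma}

\begin{proof}
Write $h(\cV)=D-e$, and let $J$ be any satisfying assignment of $\varphi$, so that $w(J)=W$. By $K_1\cA\to\cV$ and (\ref{eq:cap1}),
\begin{align*}
h(K_1A_JA_0)&\geq h(\cV)-\sum_ih(\cX_i|X_{J_i}Z_i)\geq D-e-\varepsilon_0+\sum_ih(X_{J_i}Z_i),\\
h(K_1A_J)&\leq D-a+W+\sum_ih(X_{J_i}).
\end{align*}
Subtracting, and then using the first two dependencies in (\ref{eq:fd1}), we obtain
\begin{align}
\sum_ih(Z_i|X_{J_i})+W-e\leq h(A_0|K_1A_J)\leq h(M_0|K_1A_J)\leq h(M_0|M_J). \label{eq:left}
\end{align}
By submodularity, (\ref{eq:cap2}) and $K_2\cM\to\cV$,
\begin{align}
h(M_0|M_J)-h(M_0|K_2M_J)\leq h(K_2)+h(\cM)-h(K_2\cM)\leq e. \label{eq:mid}
\end{align}
The set $J$ meets every test, so $B_J$ contains every $U_C$. The first two dependencies in (\ref{eq:fd2}) give
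\begin{align}
h(M_0|K_2M_J)\leq h(B_0|K_2M_J)\leq h(B_0|B_J)\leq\sum_ih(Z_i|X_{\sigma J_i})+W-\gamma. \label{eq:right}
\end{align}
Combining (\ref{eq:left})--(\ref{eq:right}) yields
\begin{align}
\gamma+\sum_i\bigl(h(Z_i|X_{J_i})-h(Z_i|X_{\sigma J_i})\bigr)\leq2e. \label{eq:flip}
\end{align}
Now play against the winning strategy. Once $u_i$ is sent, the two values of $r_i$ lead to two sets $E_i(\tau)$ that are exchanged by $\sigma$. Choose $r_i$ so as to maximize $h(Z_i|X_{E_i(\tau)})$. The resulting transcript is accepted, so there is a satisfying assignment with $J_i=E_i(\tau)$ for all $i$. For this assignment every term of the sum in (\ref{eq:flip}) is nonnegative. Hence $e\geq\gamma/2$.
\end{proof}

\subsection{A Feasible Point from a Predictor}

For $S\subseteq\cV$ let $J(S)=\{\lambda\in\Lambda:M_\lambda\in S\}$. We call $S$ good if $J(S)$ is good.

\begin{lemma}\label{lem:model}
For every game and every predictor there is a monotone function $f$ with $f(\emptyset)=0$ and $f(\cV)=D$ that satisfies the dependencies (\ref{eq:fd1})--(\ref{eq:fd2}), meets all the capacities with equality, and satisfies
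\begin{align}
f(S)+f(S')\geq f(S\cup S')+f(S\cap S')\qquad\text{whenever $S$ and $S'$ are good.} \label{eq:sub}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a polymatroid on $\cA\cB$.} On $\cX_i$ define, for $J\subseteq\Lambda_i$,
\[
h(X_J)=\frac\theta T\cdot\frac{4|J|(6L-|J|)}{(\delta L)^2},\qquad
h(Z_i|X_J)=\frac\theta T\left(\frac{4(2L-|J|)}{\delta L}+\chi_i(J)\right).
\]
Ignore the factor $\theta/T$ for the moment. The first function has increments at least $8/(\delta L)$ and second differences $-8/(\delta L)^2$. By (\ref{eq:smooth}), the second is nonnegative, has increments in $[-8/(\delta L),0]$, and has second differences at most $8/(\delta L)^2$. So $h(X_J)$ and $h(X_JZ_i)$ are monotone and submodular in $J$, and $h(Z_i|X_J)$ is nonnegative and nonincreasing. Hence $h$ is a polymatroid on $\cX_i$. It has $h(\cX_i)=\varepsilon_0/T$ and $h(X_\lambda)\leq1/(TL)\leq w_\lambda$.

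Extend $h$ to $\cA\cB$ as the direct sum of these polymatroids and of single variables with
\[
h(Y_\lambda)=w_\lambda,\qquad h(V_\lambda)=2w_\lambda,\qquad h(U_C)=w_C,\qquad h(U_0)=W-\gamma .
\]
Then $h(\cA)=a$ and $h(\cB)=b$. For $J\subseteq\Lambda$,
\begin{align*}
h(A_0|A_J)&=\sum_ih(Z_i|X_{J_i})+2W-w(J),\\
h(B_0|B_J)&=\sum_ih(Z_i|X_{\sigma J_i})+\sum_{C:\,C\cap J=\emptyset}w_C+W-\gamma .
\end{align*}
Since $|\sigma J_i|=|J_i|$, the second quantity minus the first is $\theta\Delta(J)+p(J)-\gamma$. Therefore
\begin{align}
h(A_0|A_J)\leq h(B_0|B_J)\qquad\text{if $J$ is good.} \label{eq:dom0}
\end{align}
The variable $V_\lambda$ belongs to no $B_j$ other than $B_\lambda$. So for $I\subseteq\Lambda\cup\{0\}$ and $\lambda\in\Lambda\setminus I$,
\begin{align}
h(A_\lambda|A_I)\leq2w_\lambda\leq h(B_\lambda|B_I). \label{eq:dom1}
\end{align}

\emph{Step 2: adding $\cM$ and the keys.} Let $I(S)=\{j\in\Lambda\cup\{0\}:M_j\in S\}$. Define three polymatroids on $\cV$, all of which ignore the keys:
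\[
g_0(S)=h(S\cap\cA\cB)+h(B_{I(S)}),\quad
g_1(S)=h\bigl((S\cap\cA)\cup A_{I(S)}\bigr),\quad
g_2(S)=h\bigl((S\cap\cB)\cup B_{I(S)}\bigr).
\]
They are bounded by $a+2b$, $a$ and $b$, respectively. Put
\[
f(S)=\begin{cases}
g_0(S)&\text{if $S$ contains no key},\\
D-a+g_1(S)&\text{if $K_1$ is the only key in $S$},\\
D-b+g_2(S)&\text{if $K_2$ is the only key in $S$},\\
D&\text{if $S$ contains both keys}.
\end{cases}
\]
This function is monotone, because $a+2b\leq\min(D-a,D-b)$. It meets the capacities with equality. The function $g_1$ identifies $M_j$ with $A_j$, the function $g_2$ identifies $M_j$ with $B_j$, and $f(K_1\cA)=f(K_2\cM)=D$. So the dependencies hold.

\emph{Step 3: proof of (\ref{eq:sub}).} If one of the two sets contains both keys, (\ref{eq:sub}) follows from monotonicity. If the sets contain the same keys, it follows from the submodularity of $g_0$, $g_1$ or $g_2$. If one contains only $K_1$ and the other only $K_2$, the left side is at least $2D-a-b=D+a+2b$, and the right side is at most this.

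In the remaining case we may assume that $S$ contains exactly one key $K_t$ and $S'$ contains none. Since $g_t(S\cup S')-g_t(S)\leq g_t(S')-g_t(S\cap S')$, it is enough to show that
\[
g_t(S')-g_t(S\cap S')\leq g_0(S')-g_0(S\cap S').
\]
Pass from $S\cap S'$ to $S'$ one variable at a time, adding $M_0$ last if it is to be added. We check that $g_t(y|R)\leq g_0(y|R)$ whenever a variable $y$ is added to the current set $R$. Write $I=I(R)$.
\begin{itemize}
\item Let $y\in\cA\cB$ and $t=1$. If $y\notin\cA$, then $g_1(y|R)=0$. Otherwise $g_1(y|R)\leq h(y|R\cap\cA)=g_0(y|R)$, because $\cA$ is a union of direct summands of $h$. The case $t=2$ is the same, with $\cB$ in place of $\cA$.
\item Let $y=M_j$, so that $g_0(y|R)=h(B_j|B_I)$. We have $g_2(y|R)\leq h(B_j|B_I)$ and $g_1(y|R)\leq h(A_j|A_I)$. If $j\neq0$, apply (\ref{eq:dom1}). If $j=0$, then $I=J(S')$ is good, and (\ref{eq:dom0}) applies.\qedhere
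\end{itemize}
\end{proof}

\subsection{Amplifying the Gap}

Let $\Pi_1$ be the basic problem with all capacities divided by $D$, and put $\omega=1-\gamma/216$. To form $\Pi_{k+1}$, start from the variables and dependencies of $\Pi_1$, which we call the \emph{root}. For each capacity $h(P)\leq c_P\alpha$ of $\Pi_1$, attach a disjoint copy of $\Pi_k$, on a variable set $\cV_P$, with its capacities multiplied by $c_P$. In place of the capacity on $P$, impose $P\to\cV_P$ and $\cV_P\to P$. Only the set of all variables is required to have value at least $1$. Thus $\Pi_k$ is a single-rate problem made of a tree of copies of $\Pi_1$. For a game of size $n\geq2$ it is constructed in time $n^{O(k)}$.

\begin{lemma}\label{lem:amp}
(a) If the game is winning, then $\Pi_k$ has $P^*\geq\omega^{-k}$.

(b) Assign a predictor to each copy of $\Pi_1$ in $\Pi_k$. Call a set good if its intersection with each copy is good for the predictor of that copy. Then there is a monotone function $F$, with $F(\emptyset)=0$ and value $1$ on the set of all variables, that satisfies (II) with $\alpha=1$ and satisfies (\ref{eq:sub}).
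\end{lemma}

\begin{proof}
(a) We show by induction that every admissible $h$ is bounded by $\omega^k$. For $k=1$ this is Lemma \ref{lem:sound}. In $\Pi_{k+1}$, the restriction of $h/c_P$ to $\cV_P$ is admissible for $\Pi_k$, so $h(P)=h(\cV_P)\leq c_P\omega^k$. Hence the restriction of $h/\omega^k$ to the root is admissible for $\Pi_1$. The root determines all the variables, so $h\leq\omega^{k+1}$.

(b) For $k=1$, divide the function of Lemma \ref{lem:model} by $D$. For the induction step, let $f$ be this normalized function for the root, and let $F_P$ be the function already obtained on $\cV_P$. Writing $S_0$ for the part of $S$ in the root, define
\[
F(S)=\min_{\cT}\Bigl\{f\Bigl(S_0\cup\bigcup_{P\in\cT}P\Bigr)+\sum_{P\notin\cT}c_PF_P(S\cap\cV_P)\Bigr\},
\]
where $\cT$ ranges over all collections of capacity sets of $\Pi_1$. This function is monotone. Since $f(P)=c_P$ and $F_P\leq1$, it equals $f$ on subsets of the root and $c_PF_P$ on subsets of $\cV_P$. Moreover $F(P\cV_P)=c_P$, and $F$ is $1$ on the set of all variables. So (II) holds.

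Let $S,S'$ be good, with minimizers $\cT,\cT'$. Bound $F(S\cup S')$ using $\cT\cup\cT'$, and $F(S\cap S')$ using $\cT\cap\cT'$. The only capacity set that contains some $M_\lambda$ is $\cM$, and $J(\cM)=\Lambda$ is good. The arguments of $f$ in $F(S)$ and $F(S')$ are therefore good, so (\ref{eq:sub}) and monotonicity give the required inequality for the terms in $f$. For the terms in $F_P$, use the induction hypothesis if $P$ is in neither collection, and monotonicity if it is in exactly one. If $P$ is in both, there are no such terms. Summing proves (\ref{eq:sub}) for $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Membership in PSPACE follows from Theorem \ref{thm:space}. For hardness, take a quantified Boolean formula of length $n$, form the game of Lemma \ref{lem:game}, and construct $\Pi_k$. If the formula is true, then $P^*\geq\omega^{-k}$. If it is false, give every copy the predictor of Lemma \ref{lem:game}. By Lemma \ref{lem:good} every set is then good. So $F$ is a polymatroid, and $P^*\leq1$.

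For fixed $\rho$, a constant $k$ gives $\omega^{-k}\geq\rho$. For the second claim take $k=\lceil\log n\rceil^{t}$, where $t>1/\varepsilon$ is a fixed integer. Then $\log N=O((\log n)^{t+1})$, and hence $(\log N)^{1-\varepsilon}=o(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Take the game with $T=4(n+1)$ steps in which the prover sends nothing and every transcript is accepted. It is winning, so $\Pi_k$ has $P^*\geq\omega^{-k}=2^{ck}$, where $c=-\log_2\omega$.

Let $\mathrm I_p$ consist of at most $2^n$ inequalities (\ref{eq:basic}), and collect the at most $2^{n+1}$ sets $AC$ and $BC$ on their left sides. In each copy of $\Pi_1$, Lemma \ref{lem:good} associates at most $2^{n+1}$ transcripts with these sets. Give that copy the predictor that takes a majority vote among those of these transcripts that agree with the past. By the halving argument it makes at most $n+1=T/4$ mistakes on each of them. All the collected sets are therefore good. For each inequality in $\mathrm I_p$, the function of Lemma \ref{lem:amp}(b) satisfies
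\[
F(AC)+F(BC)\geq F(ABC)+F(AC\cap BC)\geq F(ABC)+F(C).
\]
It also satisfies (II) with $\alpha=1$, so $P^*(\mathrm I_p\&\mathrm{II})\leq1$.
\end{proof}

\section{An Application: The LP Bound for Index Coding}

The dependencies above are cyclic, as they are in node repair. In this section we show that the hardness persists for a standard family of acyclic networks.

\subsection{The Index Coding Problem}

An instance $\cG$ has a set $\cV$ of independent messages, with positive integer lengths $s_v$ given in unary, and a list of receivers $(Q,v)$ with $v\notin Q$. Receiver $(Q,v)$ knows the messages in $Q$ and must decode $v$ from a common broadcast $Y$. Several receivers may want the same message. Write $s(R)=\sum_{v\in R}s_v$. The bound $\LP(\cG)$ is the minimum of $H(Y)$ over polymatroids $H$ on $\cV\cup\{Y\}$ such that $H(R)=s(R)$ for all $R\subseteq\cV$, $H(Y|\cV)=0$, and $H(v|QY)=0$ for every receiver.

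\begin{theorem}\label{thm:index}
For every fixed $\rho>1$ it is PSPACE-complete, given such an instance $\cG$ and a positive integer $t$, to distinguish $\LP(\cG)\geq\rho t$ from $\LP(\cG)\leq t$.
\end{theorem}

We use an LP form of the duality between index coding and storage \cite{Mazumdar,SD}. Consider the single-rate problem on $\cV$ with capacities $s_v$ and a dependency $Q\to v$ for each receiver. Then
\begin{align}
\LP(\cG)=s(\cV)-\max\{h(\cV):h\text{ admissible}\}. \label{eq:dual}
\end{align}
Indeed, a feasible $H$ gives the admissible function $h(R)=H(R|Y)$, with $h(\cV)=s(\cV)-H(Y)$. Conversely, for admissible $h$ put $H(R)=s(R)$ and $H(RY)=s(\cV)-h(\cV)+h(R)$. Then $H(Y|R)$ is nonincreasing in $R$ and vanishes at $\cV$, so $H$ is a feasible polymatroid.

Substituting $z=s-h$, we see that $\LP(\cG)$ is the minimum of $z(\cV)$ over \emph{valid} functions $z$. These are the supermodular functions with $z(\emptyset)=0$ such that, for $v\notin R$, we have $0\leq z(v|R)\leq s_v$, and $z(v|R)=s_v$ whenever $R\supseteq Q$ for some receiver $(Q,v)$.

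\subsection{Products of Instances}

The lexicographic product $\cG\bullet\cG'$ has messages $(v,u)\in\cV\times\cV'$ of lengths $s_vs'_u$. For each pair of receivers $(Q,v)$ and $(Q',u)$, it has a receiver that knows $(Q\times\cV')\cup(\{v\}\times Q')$ and wants $(v,u)$. For graphs, the inequality ``$\geq$'' below is due to \cite{BKL}.

\begin{lemma}\label{lem:prod}
$\LP(\cG\bullet\cG')=\LP(\cG)\,\LP(\cG')$.
\end{lemma}

\begin{proof}
Write $\ell=\LP(\cG)$ and $\ell'=\LP(\cG')$. For ``$\geq$'' we may assume $\ell'>0$. Let $z$ be valid for the product, and put $g(R)=s(R)-z(R\times\cV')/\ell'$. This function is submodular, and $g(v|R)\leq s_v$. If $R\supseteq Q$ and $v\notin R$ for a receiver $(Q,v)$, then $R'\mapsto z(\{v\}\times R'\,|\,R\times\cV')/s_v$ is valid for $\cG'$, so $g(v|R)\leq0$. The function $\bar g(R)=\min_{S\supseteq R}g(S)$ is monotone and submodular, obeys the same upper bounds on increments, and has $\bar g(\emptyset)\leq0$. Hence $\bar g-\bar g(\emptyset)$ is admissible, with value at least $g(\cV)$ at $\cV$. By (\ref{eq:dual}), $\ell\leq z(\cV\times\cV')/\ell'$.

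For ``$\leq$'', let $z_1,z_2$ be optimal valid functions for $\cG,\cG'$. For $S\subseteq\cV\times\cV'$ put $S_v=\{u:(v,u)\in S\}$ and
\[
z(S)=\max_{R\subseteq\cV}\Bigl\{\ell'z_1(R)-\sum_{v\in R}s_v\bigl(\ell'-z_2(S_v)\bigr)\Bigr\}.
\]
The expression in braces is jointly supermodular in $(R,S)$, since $z_1$ is supermodular and $z_2$ is monotone and supermodular. So $z$ is supermodular. Its increments at $(v,u)$ lie in $[0,s_vs'_u]$. We have $z(\emptyset)=0$ because $z_1\leq s$, and $z(\cV\times\cV')=\ell\ell'$.

Now let $S$ contain $(Q\times\cV')\cup(\{v\}\times Q')$ but not $(v,u)$, for receivers $(Q,v)$ and $(Q',u)$. Adding $Q$ to $R$ does not decrease the expression in braces. Adding $v$ after that, if it is absent, changes it by $s_vz_2(S_v)\geq0$. Some maximizer therefore contains $v$, and adding $(v,u)$ to $S$ raises $z$ by $s_vs'_u$. Thus $z$ is valid.
\end{proof}

\subsection{The Complexity of the Index Coding Bound}

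\begin{proof}[Proof of Theorem \ref{thm:index}]
The case $t\geq s(\cV)$ is trivial. Otherwise, membership in PSPACE follows from (\ref{eq:dual}) and Theorem \ref{thm:space}, applied with the ratio $1+(\rho-1)/s(\cV)$.

For hardness, take the basic problem of Section \ref{sec:basic} for the game of Lemma \ref{lem:game}. For each capacity set $P$ add a variable $v_P$ with $v_P\to P$ and $P\to v_P$. Extend the function $f$ of Lemma \ref{lem:model} by letting $v_P$ stand for $P$. Regard each variable $v$ as a message of length $s_v=f(v)$, and each dependency $P\to Q$ as the receivers $(P,v)$, $v\in Q\setminus P$.

The lengths are positive and computable in polynomial time. They do not depend on the predictor, since $\chi_i(\emptyset)=\chi_i(\Lambda_i)=0$. Their sum $\Sigma$ exceeds $D$, since $f(K_1)+f(K_2)>D$. It is also bounded by an absolute constant. Indeed, the $X_\lambda$ contribute at most $2W$, the $Z_i$ at most $1$, and the rest of $\cA\cB$ at most $a+b$. Each of these variables lies in at most four sets $B_j$, which bounds $\sum_jf(M_j)$. The keys and the capacities also have a bounded sum.

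If the game is predictable, then $f$ is an admissible polymatroid, and (\ref{eq:dual}) gives $\LP\leq\Sigma-D$. If the game is winning, note that the lengths of the $v_P$ enforce the original capacities. Lemma \ref{lem:sound} then gives $\LP\geq\Sigma-D+\gamma/2$. The ratio of the two thresholds is at least $1+\gamma/(2\Sigma)$, which is bounded away from $1$. The lengths and $D$ have a common denominator of size $O(\mu TL^2)$, so they can be scaled to polynomially bounded integers. By Lemma \ref{lem:prod}, a constant lexicographic power raises the ratio above $\rho$.
\end{proof}

\section{Conclusion}

For storage problems, the Shannon-type outer bound can be approximated with polynomial memory, and approximating it within any fixed factor is complete for that resource. The algorithm takes exponential time and is not meant as a practical solver. Small subsets of basic inequalities can miss the LP bound by an unbounded factor, so their success on regenerating codes must come from additional structure in those problems.

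Several questions remain. We do not know whether the hardness extends to a factor $N^{\varepsilon}$. Theorem \ref{thm:kappa} counts basic inequalities on the given variables, and it does not address symmetry constraints, auxiliary random variables or non-Shannon inequalities. It would also be useful to find a condition on the dependencies, satisfied by repair problems, under which a small subset always gives a nearly optimal bound.

\end{document}
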